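# On Learning Infinitary Sets with Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study learning from random infinite words when both the learner and its hypothesis may read only finitely many letters of each word. Finite Vapnik-Chervonenkis dimension no longer suffices. Our main result is that a class is learnable under all distributions if and only if a topological variant $d^*$ of this dimension is finite, and that $\Theta((d^*+\log(1/\delta))/\epsilon)$ examples are then necessary and sufficient. An ω-regular set is learnable in this sense exactly when both it and its complement are accepted by deterministic Büchi automata. For these sets we give a polynomial algorithm using membership queries. For semi-algebraic classes over the reals, finite precision costs almost no additional examples.

## 1 Introduction

### 1.1 Motivation

An execution of a reactive system is an infinite word, and so is the expansion of a real measurement. Suppose we receive such objects at random, each marked good or bad, and must produce a test for future ones. We may inspect each example for as long as we like, but we must eventually stop, and so must the test. How many examples do we need?

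Work on learning ω-languages avoids this question by using ultimately-periodic examples, following [Maler and Pnueli (1995)]. Those authors regarded the remaining words as unusable by a terminating learner. In a footnote they suggested that the difficulty also affects the theory of [Blumer et al. (1989)] over uncountable domains: certain distributions would have to be set aside, and accuracy ought to depend on precision. This paper determines exactly when distributions have to be set aside and, for ω-regular sets, how accuracy depends on precision.

### 1.2 Theoretical Significance

1. We characterize finite-precision learnability for *every* class of Borel sets of infinite words, with the optimal number of examples (corollary 9). The governing parameter can be infinite for a class of VC dimension 1.

2. Maler and Pnueli restricted their algorithm to the class $\mathbf{B}\cap\overline{\mathbf{B}}$ because it has canonical automata. In our setting this class is the exact boundary of learnability (corollary 11). Its members can be learned from arbitrary infinite words under any distribution, in polynomial time if membership queries are allowed (theorem 12).

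3. For all ω-regular sets, an additional term of order $\log\log\tau$ in the sample size suffices, where $\tau$ is the precision at which the examples settle. This term is unavoidable for learners that stop by that precision (theorem 14).

4. For the geometric classes of the classical theory, no distribution needs to be excluded (theorem 15).

Sections 2 and 3 contain background and the model. Section 4 identifies the obstacle to learning, and section 5 shows that it is the only one. Section 6 gives the applications.

## 2 Infinite Words and ω-Regular Sets

Let $\Sigma$ be a finite alphabet and $X=\Sigma^\omega$. For $x\in X^m$, the *cylinder* $[x]_T$ consists of the tuples that agree with $x$ on the first $T$ letters of every coordinate. Cylinders generate a compact topology on $X^m$, whose closure operator we denote by $\mathrm{cl}$. We identify sets with their characteristic functions. A set $h\subseteq X$ has *depth* $T$ if membership in it depends only on the first $T$ letters.

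All automata are deterministic. $Inf(\alpha)$ is the set of states visited infinitely often on input $\alpha$. A Muller automaton accepts $\alpha$ if $Inf(\alpha)$ belongs to a given family $\mathcal F$, and these automata accept exactly the ω-regular sets. A Büchi automaton accepts if $Inf(\alpha)$ meets a given set $F$.

The class $\mathbf{B}\cap\overline{\mathbf{B}}$ consists of the sets $U$ such that both $U$ and $X-U$ are accepted by Büchi automata. Equivalently, $U$ is accepted by a *weak* automaton, that is, a Büchi automaton in which $F$ is a union of maximal strongly-connected components (MSCCs).

## 3 Learning from Random Examples

Let $\mathcal C$ be a non-empty class of Borel subsets of $X$. For a *labelling* $b\in\{0,1\}^m$ put
$$R_b=\{x\in X^m:\ \text{some }U\in\mathcal C\text{ has }U(x_i)=b(i)\text{ for all }i\}.$$
A sample $(x,b)$ is *realizable* if $x\in R_b$. The VC dimension of $\mathcal C$ is the largest $m$ for which the $2^m$ sets $R_b$ have a common point.

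**Definition 1 (Finite-precision learning)** *A learner of sample size $m$ receives the labels of $m$ words. At time $T=0,1,\dots$ it sees their prefixes of length $T$, and either continues or stops with a hypothesis $h$ of depth $T$. It must stop on every realizable sample.*

*The learner is $(\epsilon,\delta)$-correct if, for every $U\in\mathcal C$ and every Borel distribution $\mu$, a sample drawn from $\mu^m$ and labelled by $U$ yields $\mu(h\triangle U)\le\epsilon$ with probability at least $1-\delta$. The class is* learnable *if such a learner exists for all $\epsilon,\delta>0$.*

This is the model of [Valiant (1984)] with finite reading added. We do not require the learner to be computable.

The precision must be allowed to depend on the sample. A fixed precision $T$ fails on any target that separates two words with the same $T$-prefix. By compactness, a learner obliged to stop on non-realizable samples too would have a fixed precision.

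We use three known results.

**Theorem 1** ([Blumer et al. (1989)], [Ehrenfeucht et al. (1989)])

*(a) For $d\ge2$, $\epsilon\le1/8$ and $\delta\le1/100$, learning all subsets of a $d$-element set requires $\Omega((d+\log(1/\delta))/\epsilon)$ examples.*

*(b) Fix a countable hypothesis class of VC dimension $d$. Given $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples, with probability at least $1-\delta$ every hypothesis consistent with them has error at most $\epsilon$.*

**Theorem 2** ([Hanneke (2016)]) *There are a constant $c$ and, for each $s\geq 1$, a family of subsequences of $(1,\dots,s)$ with the following property. Let $\Lambda$ be a class of VC dimension at most $d$ on a finite set. Fix any rule that selects a consistent member of $\Lambda$ for each realizable sample. Draw $s$ independent examples labelled by a member of $\Lambda$, apply the rule to each subsequence, and take the majority vote. The expected error is at most $c(d+1)/s$.*

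**Theorem 3** ([Maler and Pnueli (1995)]) *The algorithm $L^\omega$ identifies any set accepted by an $n$-state weak automaton, using membership queries and counter-examples that are ultimately periodic. Its conjectures are weak automata with at most $n$ states. Its running time is polynomial in $n$, $|\Sigma|$ and the size of the counter-examples.*

The usual conversion of such an algorithm into a probabilistic learner [Angluin (1987)] tests each conjecture on random examples. It does not apply here, because a finite prefix need not determine the verdict of the conjecture.

Later work on ω-languages, such as [Angluin and Fisman (2016)] and [Bohn et al. (2025)], retains ultimately-periodic examples. For quantitative automata, [Michaliszyn and Otop (2019)] use either such examples or finite words labelled by conditional expectations. [Yang et al. (2022)] study policy learning for a known temporal objective, where only finite-horizon objectives admit uniform guarantees.

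The closest work concerns computable learning. [Delle Rose et al. (2023)] characterize it over the natural numbers by an effective VC dimension, but there each example is read in full. [Ackerman et al. (2022)] treat metric spaces with computably presented, hence continuous, hypotheses. Our targets are arbitrary Borel sets, and their discontinuities are the source of the problem. We know of no earlier characterization in this setting.

## 4 Difficulties in Learning with Finite Precision

### 4.1 Shattering in the Limit

After the learner has stopped on a tuple, the unread tails can still be changed so that another labelling becomes realizable. Different labellings can therefore be realized one after another, without ever being realized on the same tuple.

**Definition 2 (Cascades)** *For labellings $b_1,\dots,b_r\in\{0,1\}^m$ define closed subsets of $X^m$ by*
$$K()=X^m,\qquad K(b_1,\dots,b_r)=\mathrm{cl}\big(R_{b_1}\cap K(b_2,\dots,b_r)\big).$$
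*The sequence is a* cascade *if $K(b_1,\dots,b_r)\ne\emptyset$. The* cascade dimension *$d^*(\mathcal C)$ is the supremum of the $m$ for which some ordering of all $2^m$ labellings is a cascade.*

For one set and $m=1$, this is Hausdorff's method of residues. Its connection with mind changes in inductive inference is classical [Kelly (1996)].

**Claim 4** *Let $b_1,\dots,b_r$ be a cascade.*

*(a) Deleting terms, repeating a term in place, or restricting all terms to a set of coordinates yields a cascade.*

*(b) One can successively choose tuples $x^t\in R_{b_t}$ with $x^{t+1}\in[x^t]_{T_t}$, even if each $T_t$ is named only after $x^t$ has been chosen.*

**Proof:** On closed sets, the operation $Y\mapsto\mathrm{cl}(R_b\cap Y)$ is monotone and idempotent, and its result is contained in $Y$. Hence deletion can only enlarge $K$, and repetition leaves it unchanged. A projection $p$ is continuous and satisfies $p(R_b)\subseteq R_{p(b)}$. By induction it maps $K(b_1,\dots,b_r)$ into $K(p(b_1),\dots,p(b_r))$.

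For (b), always choose $x^t$ in $R_{b_t}\cap K(b_{t+1},\dots,b_r)$. By the definition of $K$, every cylinder around $x^t$ contains a suitable $x^{t+1}$. ∎

The VC dimension is at most $d^*$. The two coincide if every member of $\mathcal C$ has finite depth: take the $T_t$ increasing and beyond the depths of the sets that realize the labellings, and then $x^r$ is shattered. In general they are far apart.

**Example 1** For each $d$, list $\{0,1\}^d$ as $b_1,\dots,b_{2^d}$. For a sequence $\nu=(n_1,\dots,n_t)$ of natural numbers with $1\le t\le2^d$, and for $1\le i\le d$, let
$$x_{\nu,i}=0^d1\,0^i1\,0^{n_1}1\cdots0^{n_t}1\,0^\omega,\qquad U_{d,\nu}=\{x_{\nu,i}:b_t(i)=1\}.$$
These sets are finite, ω-regular and pairwise disjoint, so their class has VC dimension 1. However, $x_{(\nu,n)}$ tends to $x_\nu$ as $n\to\infty$. Downward induction on $t$ gives $x_\nu\in K(b_t,\dots,b_{2^d})$. Thus $d^*=\infty$.

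### 4.2 The Cost of a Cascade

**Claim 5** *Suppose some ordering of $\{0,1\}^d$ is a cascade. Then an $(\epsilon,\delta)$-correct learner for $\mathcal C$ yields an ordinary $(\epsilon,\delta)$-correct learner, of the same sample size $m$, for all subsets of $\{1,\dots,d\}$.*

**Proof:** Apply claim 4(b) to the ordering $b_1,\dots,b_r$. Once $x^t$ is chosen, consider the $d^m$ samples formed from its coordinates and labelled by $b_t$. All are realizable, so there is a time $T_t\ge T_{t-1}$ by which the learner stops on all of them. The last tuple $y=x^r$ lies in $[x^t]_{T_t}$ for every $t$.

Given labelled indices $i_1,\dots,i_m$, the ordinary learner feeds $y_{i_1},\dots,y_{i_m}$ with these labels to the given learner. It obtains $h$ and outputs $i\mapsto h(y_i)$.

Suppose the target is $b_t$. The given learner cannot distinguish $y$ from $x^t$ before stopping. Its hypothesis has depth $T_t$, so $h(y_i)=h(x^t_i)$ for every $i$. The error under any distribution on indices therefore equals the error of $h$ under the image distribution on the words $x^t_i$. These words are labelled by a member of $\mathcal C$, so the guarantee transfers. ∎

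## 5 The Learning Algorithm

Throughout this section $d=d^*(\mathcal C)$ is finite.

### 5.1 Listing the Labellings

The learner cannot tell which labellings of a tuple are realizable. Nor can it retain all those compatible with the prefixes read so far: already for a single closed set, every labelling may remain compatible forever. The following procedure lists a labelling only when the *unlisted* ones will still be unable to form a cascade.

**Procedure 1 (Listing)** *Input: a tuple $x\in X^{d+1}$, read letter by letter. Output: a growing set $S$ of labellings, initially empty.*

At each time $T$, go through the labellings $b\notin S$ in lexicographic order. Add $b$ to $S$ if $K(\rho)\cap[x]_T=\emptyset$ for every ordering $\rho$ of the labellings outside $S\cup\{b\}$.

**Claim 6** *Every $b$ with $x\in R_b$ is eventually listed, and some labelling is never listed.*

**Proof:** The procedure maintains the following invariant: for every ordering $\rho$ of the labellings outside $S$, the set $K(\rho)$ misses the current cylinder. This holds initially because $d^*<d+1$. It is preserved by additions and by shrinking the cylinder. Since $K()=X^{d+1}$, the set $S$ never contains all labellings.

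Let $S$ be the final set, and suppose that $x\in R_b$ but $b\notin S$. For every large $T$, some ordering $\rho$ of the labellings outside $S\cup\{b\}$ has $K(\rho)\cap[x]_T\ne\emptyset$. One ordering serves for infinitely many $T$. As $K(\rho)$ is closed, $x\in K(\rho)$, and so $x\in K(b,\rho)$. But $(b,\rho)$ orders the labellings outside $S$, contradicting the invariant. ∎

Now let $x\in X^N$ for an arbitrary $N$. A labelling $b\in\{0,1\}^N$ is *admitted by time $T$* if, for every set $I$ of $d+1$ coordinates, procedure 1 on $x|_I$ has listed $b|_I$ by time $T$. Let $\Lambda(x)$ consist of the labellings that are eventually admitted, ordered by time of admission and then lexicographically.

By claim 6, $\Lambda(x)$ contains every realizable labelling of $x$. As a class of functions on $\{1,\dots,N\}$, it has VC dimension at most $d$. Its part admitted by time $T$ depends only on $[x]_T$.

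### 5.2 From Lists to Predictions

We never know that the list is complete, so we cannot orient its one-inclusion graph as in [Haussler et al. (1994)]. We can, however, find its *first* member consistent with given labels.

**Procedure 2 (Prediction)** *Input: a realizable sample of $N-1\ge1$ words and an unlabelled word $z$. Output: a label for $z$.*

Put $s=\lfloor N/2\rfloor$. Consider each of the $N!$ arrangements $x$ of the $N$ words, and each sequence $J$ of $s$ positions that avoids the position of $z$. For each such pair:

1. Apply theorem 2 to the labelled positions $J$, with class $\Lambda(x)$ and the rule "take the first consistent member".
2. Let the resulting function $g_{x,J}$ vote with its value at the position of $z$.

Return the majority vote, breaking ties in favour of 0.

**Claim 7** *The prediction does not depend on the order of the sample. Moreover:*

*(a) For every realizable sample there is a $T$ such that, for all $z$, the prediction is determined after reading $T$ letters of each word.*

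*(b) In any realizable sample of size $N$, at most $M=12c(d+1)$ words are mispredicted from the other $N-1$.*

**Proof:** Independence of order holds because all arrangements vote.

(a) Let $U\in\mathcal C$ agree with the sample, and fix $z$. By some time $T_z$, the labelling given by $U$ has been admitted for every arrangement. It is consistent with all the labels used, so every search for a first consistent member has ended by then. The same computation serves all words in $[z]_{T_z}$. Finitely many of these cylinders cover $X$. Take the largest of their times.

(b) Fix an arrangement $x$, with true labelling $b\in\Lambda(x)$. Let $J$ be uniform on $\{1,\dots,N\}^s$. Theorem 2 for the uniform distribution on positions gives
$$\sum_i\Pr[g_{x,J}(i)\ne b(i)]\le Nc(d+1)/s\le3c(d+1).$$
For each $i$, the sequence $J$ avoids $i$ with probability at least $1/2$. Hence
$$\sum_i\Pr[g_{x,J}(i)\ne b(i)\mid J\text{ avoids }i]\le6c(d+1).$$
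Average over arrangements. The fractions of wrong votes for the $N$ words sum to at most $6c(d+1)$, and each mispredicted word contributes at least $1/2$. ∎

### 5.3 The Algorithm and Its Properties

**Algorithm 3** *Input: a realizable sample of even size $m$. Output: a hypothesis of finite depth.*

For $m/2\le t<m$, let $h_t$ be the predictor that procedure 2 obtains from the first $t$ examples. Read until a time $T$ at which each $h_t$ is determined on every cylinder of depth $T$. Output the majority vote of the $h_t$.

**Theorem 8** *Algorithm 3 stops on every realizable sample. With probability at least $1-\delta$, its error is at most $16(M+\ln(1/\delta))/m$.*

**Proof:** Termination follows from claim 7(a). For the error we use the two-martingale argument of [Aden-Ali et al. (2023)]. Let $\eta_t$ be the error of $h_t$, and let $\ell_t$ indicate that $h_t$ mispredicts example $t+1$. All sums range over $m/2\le t<m$.

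Condition on the multiset of the first $t+1$ examples and on all later examples. This determines $\ell_{t+1},\dots,\ell_{m-1}$. By exchangeability and claim 7(b), the conditional probability of $\ell_t=1$ is at most $M/(t+1)\le2M/m$. Integrating out the $\ell_t$ in increasing order of $t$ gives
$$\mathbb E\,e^{\sum\ell_t}\le\big(1+2(e-1)M/m\big)^{m/2}\le e^{2M}.$$

Conditioned instead on the first $t$ examples, $e^{-\ell_t}$ has expectation $1-(1-1/e)\eta_t\le e^{-\eta_t/2}$. Integrating in decreasing order of $t$ gives
$$\mathbb E\,e^{\sum(\eta_t/2-\ell_t)}\le1.$$

By the Cauchy-Schwarz inequality, $\mathbb E\,e^{\sum\eta_t/4}\le e^M$. By Markov's inequality, $\sum\eta_t\le4(M+\ln(1/\delta))$ with probability at least $1-\delta$. The error of a majority is at most twice the average error of its $m/2$ members. ∎

Together with claim 5 and theorem 1(a), this gives:

**Corollary 9 (Main result)** *A class $\mathcal C$ of Borel subsets of $\Sigma^\omega$ is learnable with finite precision if and only if $d^*(\mathcal C)$ is finite. For $2\le d^*(\mathcal C)<\infty$, $\epsilon\le1/8$ and $\delta\le1/100$, the optimal sample size is*
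$$\Theta\!\left(\frac{d^*(\mathcal C)+\log(1/\delta)}{\epsilon}\right).$$

## 6 Applications

### 6.1 The Learnable ω-Regular Sets

Even a class $\{U\}$ with one member poses a problem, since the learner must find a finite test for $U$ that suits the unknown distribution. Let $k(U)$ be the supremum of the number of label changes in a cascade for $\{U\}$ with $m=1$.

**Claim 10**

*(a) If $2^d\le k(U)+1$, then $d^*(\{U\})\ge d$.*

*(b) If $\mathcal C$ is finite and $k(U)\le k<\infty$ for all its members, then $d=d^*(\mathcal C)$ is finite and satisfies $2^d\le|\mathcal C|(dk+1)$.*

*(c) $k(U)$ is finite if and only if $U$ is a finite Boolean combination of open sets.*

**Proof:** (a) Take an alternating cascade with $2^d$ terms, starting with the bit $\beta$. Order $\{0,1\}^d$ starting with $\beta\cdots\beta$. By claim 4(a), the sequence of bits in each coordinate is a cascade. For a one-member class each $R_b$ is a product of sets, and closure and intersection commute with finite products. Thus $K$ is a product of non-empty sets.

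(b) Consider a cascade of all labellings of length $d$. Each $R_b$ is the union of the corresponding sets for the individual members of $\mathcal C$. Closure and intersection distribute over finite unions. We can therefore assign one member to each term so that $K$ remains non-empty.

Deleting the other terms, as in claim 4(a), shows that the terms assigned to $U$ form a cascade for $\{U\}$. Consecutive terms differ, and each coordinate changes at most $k$ times. So at most $dk+1$ terms are assigned to $U$.

(c) This is classical. If $U$ is a combination of $s$ open sets, apply claim 4(b) with $[x^t]_{T_t}$ inside every one of them that contains $x^t$. Each label change then requires entering a new open set, so $k(U)\le s$.

Conversely, start with $Y_0=X$ and let $Y_{j+1}$ be alternately $\mathrm{cl}(Y_j\cap U)$ and $\mathrm{cl}(Y_j-U)$. If $k(U)$ is finite, this decreasing sequence of closed sets reaches $\emptyset$. Membership in $U$ is constant on each $Y_j-Y_{j+1}$. ∎

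Thus a single Borel set is learnable exactly when it is a finite Boolean combination of open sets. Its dimension is then logarithmic in its number of alternations.

**Corollary 11** *For an ω-regular set $U$, the class $\{U\}$ is learnable if and only if $U\in\mathbf{B}\cap\overline{\mathbf{B}}$. The class of all sets accepted by weak automata with $n\ge2$ states has $d^*=O(n|\Sigma|\log n)$.*

**Proof:** Let $U$ be accepted by an $n$-state weak automaton. In claim 4(b), choose $T_t$ after the run on $x^t$ has entered its final MSCC. A label change forces the next run into a later MSCC, so $k(U)<n$. There are at most $2^nn^{n|\Sigma|}$ such sets, and claim 10(b) gives the bound.

Suppose now that $U\notin\mathbf{B}\cap\overline{\mathbf{B}}$, and take a Muller automaton for it. Some reachable strongly-connected set of states has a different verdict from its MSCC, since otherwise the automaton could be made weak. As in [Landweber (1969)], we obtain a word $w$ and two loops $u,v$ at the state it reaches, such that
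$$w\{u,v\}^*u^\omega\subseteq U,\qquad w\{u,v\}^*v^\omega\subseteq X-U.$$
Each of these two sets of words lies in the closure of the other. Hence $k(U)=\infty$, and $d^*(\{U\})=\infty$ by claim 10(a). ∎

### 6.2 A Polynomial Algorithm

For a weak automaton $H$, let $H_t$ be the set of words on which $H$ is in an accepting state after $t$ letters.

**Algorithm 4** *Input: a labelled sample, and a membership oracle for ultimately-periodic words. Output: a hypothesis $H_t$.*

Run $L^\omega$ until it makes a conjecture $H$, set $T=1$, and repeat:

1. If some $H_t$ with $t\le T$ agrees with all labels, output it.
2. Query every $uv^\omega$ such that $v$ is non-empty and $uv$ is a prefix of an example, of length at most $T$.
3. If $H$ misclassifies one of these words, give it to $L^\omega$ as a counter-example and obtain a new $H$. Otherwise increase $T$ by 1.

**Theorem 12** *Let the target be accepted by an $n$-state weak automaton $A$, with $n\geq 2$. Algorithm 4 is $(\epsilon,\delta)$-correct under every distribution, with*
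$$m=O\big((n|\Sigma|\log n\log(1/\epsilon)+\log(1/\delta))/\epsilon\big).$$
*If the runs of $A$ on all the examples enter their final MSCCs by time $\tau$, it reads at most $\tau+mn^3$ letters of each example. Its running time is polynomial in $n$, $|\Sigma|$, $m$ and $\tau$, and it need not know $\tau$.*

**Proof:** Suppose that $T=\tau+mn^3$ and that $H$ classifies all the words of step 2 correctly. Divide the time from $\tau$ to $T$ into $mn$ intervals of $n^2$ steps. The $m$ runs of $H$ change their MSCC at most $m(n-1)$ times in total, so some interval contains no change.

In this interval, each example repeats a pair of states of $A$ and $H$. The repetition gives a word $uv^\omega$ that has the same label as the example, because $A$ is already in its final MSCC. The automaton $H$ accepts this word exactly when its own current MSCC is accepting. So if $t$ starts the interval, $H_t$ agrees with every label, and step 1 succeeds. Thus $T$ never exceeds $\tau+mn^3$, and theorem 3 bounds the running time.

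As $t$ varies, one automaton induces at most $Nn+1$ labellings of any $N$ words. The countable class of all $H_t$ therefore induces at most $2^nn^{n|\Sigma|}(Nn+1)$ labellings. Its VC dimension is $O(n|\Sigma|\log n)$, and theorem 1(b) applies. ∎

### 6.3 Beyond $\mathbf{B}\cap\overline{\mathbf{B}}$

Büchi automata remain unlearnable even if the hypothesis may inspect the whole word. Let $V=(0^*1)^\omega$ and $\Sigma=\{0,1,\#\}$.

**Claim 13** *Consider a learner for Büchi automata with $n+5$ states that reads finite prefixes of $m$ examples, asks at most $2^{n-4}$ membership queries, and outputs an arbitrary Borel set. Whatever $m$ is, this learner is not $(1/12,1/12)$-correct.*

**Proof:** The targets include $V$ and the sets
$$U_{w,\sigma}=V\cup\{0,1\}^*\#w\sigma\Sigma^\omega,\qquad w\in\{0,1\}^n,\ \sigma\in\{0,1\}.$$
Let $d=2m$, and start with empty words $\pi_1,\dots,\pi_d$. For each $b\in\{0,1\}^d$ in turn, consider the words $\pi_i\,b(i)^\omega$, which $V$ labels by $b$. Extend each $\pi_i$ along its word until the learner, with oracle $V$, has stopped on every sample formed from them. At the end, the learner with this oracle stops within the $\pi_i$ under every labelling.

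Choose $b,w,\sigma$ independently and uniformly. Put $\sigma_i=\sigma$ if $b(i)=1$, and $\sigma_i=1-\sigma$ otherwise. Let the target be $U_{w,\sigma}$, and draw the word $\pi_i\#w\sigma_i0^\omega$ with $i$ uniform. Its label is $b(i)$.

Let $h$ be the output when queries are answered according to $V$. It depends only on the sampled indices and their labels. A test index $i$ is unsampled with probability at least $1/2$, and then $b(i)$ is independent of $(h,w,\sigma_i)$. So $h$ has expected error at least $1/4$.

The true run differs only if some query has $w$ immediately after its first $\#$, which has probability at most $1/16$. Hence some target and distribution give expected error at least $3/16$. A $(1/12,1/12)$-correct learner has expected error at most $1/6$. ∎

Learning becomes possible if the guarantee may depend on the precision. For a Muller automaton, say that a sample *settles at* $2^j$ if there is an $i$ with $0\le i<j$ such that the run on each example $\alpha$ visits exactly $Inf(\alpha)$ between times $2^i$ and $2^j$. Every finite sample settles. The least such $2^j$ is its *settling time*.

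**Theorem 14** *(a) For any $N$ Muller automata, there is a learner that stops at a time $\tau$ no later than the settling time for the target automaton. With probability at least $1-\delta$, its error is at most*
$$\frac{\ln(N/\delta)+3\ln(1+\log_2\tau)}{m}.$$

*(b) Let $V$ be given by the two-state automaton that remembers the last letter. Suppose a learner for $\{V\}$ always stops by the settling time, and is $(\epsilon,1/100)$-correct on all distributions whose samples settle by time $\tau\ge256$, where $\epsilon\le1/8$. Then $m=\Omega((\log\log\tau)/\epsilon)$.*

**Proof:** (a) At time $2^j$, try the $Nj$ hypotheses of the form "the set of states that automaton $A$ visits between times $2^i$ and $2^j$ belongs to its family $\mathcal F$". Stop at the first one consistent with the labels. This happens by the settling time.

A fixed hypothesis with error above $\eta$ is consistent with probability at most $e^{-\eta m}$. Allow each hypothesis of stage $j$ a failure probability of $\delta/(Nj^2(j+1))$. These probabilities sum to $\delta$, which gives the bound.

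(b) Let $d=\lfloor\log_2\log_4\tau\rfloor$, and take any ordering $b_1,\dots,b_{2^d}$ of the labellings. Repeat the proof of claim 5 with explicit tuples, starting from an arbitrary $x^0$ over $\{0,1\}$. Let $x^t_i$ consist of the first $4^{t-1}$ letters of $x^{t-1}_i$, followed by $b_t(i)^\omega$.

Samples from $x^t$ settle by time $4^t\le\tau$, so we may take $T_t=4^t$. We obtain an ordinary learner for all subsets of $d$ points, and theorem 1(a) applies. ∎

### 6.4 Real Domains

Let $\varphi:X\to[0,1]^n$ be a continuous encoding, such as interleaved binary expansions. Let $\mathcal G$ be a parametrized family of subsets of $\mathbb R^n$ defined by one formula in an o-minimal expansion of the real field. Examples are half-spaces, polytopes with a bounded number of faces, and neural networks of a fixed architecture with piecewise-polynomial or logistic activations.

We use the fact that $\dim(\mathrm{cl}(A)-A)<\dim A$ for every non-empty definable set $A$ [van den Dries (1998), chapter 4].

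**Theorem 15** *If $\mathcal G$ has VC dimension $v$, then $\{\varphi^{-1}(G):G\in\mathcal G\}$ has $d^*=O(v+\log(n+1))$.*

**Proof:** Fix $m$. For $p\in\mathbb R^{nm}$, viewed as $m$ points, let $\lambda(p)$ be the set of labellings that $\mathcal G$ realizes on them. The map $\lambda$ has finitely many fibres, all definable.

Let $Y_0=\mathbb R^{nm}$, and let $Y_{j+1}$ consist of the points of $Y_j$ at which $\lambda|_{Y_j}$ is not locally constant. These sets are closed and definable. Every point of $Y_{j+1}$ lies in $\mathrm{cl}(A)-A$ for some fibre $A$ of $\lambda|_{Y_j}$. The dimension therefore drops at each step, and $Y_{nm+1}=\emptyset$.

Apply claim 4(b) to a cascade of all $2^m$ labellings, and let $p^t$ be the image of $x^t$ under $\varphi$. Suppose $p^t\in Y_j-Y_{j+1}$. Choose $T_t$ so that the image of $[x^t]_{T_t}$ misses $Y_{j+1}$, and $\lambda$ is constant on its intersection with $Y_j$.

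Then the index $j$ never increases, and it decreases whenever $\lambda(p^t)$ changes. So $\lambda(p^t)$ takes at most $nm+1$ values. Since $b_t\in\lambda(p^t)$, the lemma of [Sauer (1972)] gives
$$2^m\le(nm+1)\sum_{i\le v}\binom mi,$$
and hence $m=O(v+\log(n+1))$. ∎

## 7 Conclusion

When examples and hypotheses have finite precision, the cascade dimension takes the place of the VC dimension. It singles out $\mathbf{B}\cap\overline{\mathbf{B}}$ among the ω-regular sets, and leaves the classical geometric classes learnable under all distributions.

The general theorem concerns the number of examples, and we have obtained polynomial time only for $\mathbf{B}\cap\overline{\mathbf{B}}$. We do not settle whether all ω-regular sets can be identified in polynomial time from ultimately-periodic queries and counter-examples. We also do not know whether every class of finite cascade dimension can be approximated pointwise by a single class of finite-depth sets with finite VC dimension, as happens in section 6.2.
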